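# A Coupling Approach to the Regret of Online Whittle-Index Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider scheduling $N$ sources over $T$ epochs of $M$ time-slots, when the cost of stale information is chosen by an adversary. Tripathi and Modiano showed that their algorithm *Follow the Perturbed Whittle Leader* has expected regret at most $\alpha T+2D\sqrt{2MNT}$. Here $D$ bounds the costs and $\alpha$ measures the distance between Whittle and optimal policies. We give a short, self-contained proof, consisting of one inequality for a single epoch and a telescoping sum. It uses no look-ahead algorithms, treats reactive adversaries directly, and lowers the leading constant from $2$ to $9/8$. We also account for the initial cost estimate, which appears in the original pseudocode but not in the original analysis.

## 1 Introduction

A monitor that tracks several sources over a shared channel must keep deciding which one to hear from next. Age of Information (AoI) records how old its latest update from each source is [7]. When the cost of staleness is a known increasing function of AoI, the Whittle index gives a scheduling rule that is cheap to compute [9].

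Tripathi and Modiano [10] studied costs that are unknown and change between epochs. Their algorithm, Follow the Perturbed Whittle Leader (FPWL), applies the Whittle rule to a randomly perturbed sum of past costs. Their main result [10, Theorem 3] is
$$\mathbb E[\mathrm{Regret}_T]\le \alpha T+2D\sqrt{2MNT}.\tag{1}$$

Their proof follows Kalai and Vempala's analysis [6] of Hannan's perturbed leader [4]. It bounds the regret of an algorithm that sees one epoch ahead, and then that of a perturbed version. It next compares the perturbed version with FPWL. A separate result [3, Lemma 4.1] extends the bound to reactive adversaries. Look-ahead algorithms also organize the analysis of approximate oracles in [2] and the recent exposition in [5]. Another line of work uses potential functions, and controls their changes through admissible relaxations [8] or second derivatives [1].

This leads to a question: *can FPWL be analyzed one epoch at a time, with no auxiliary algorithm and no smoothness estimate?* We show that it can. Subtract the coming cost function from the perturbation, modulo the range of the noise. The remainder is distributed exactly like the perturbation. Unless a coordinate wraps around, the input to the Whittle rule therefore already contains the coming cost. The scheduler then pays at most $\alpha$ plus the increase in a perturbed optimal value.

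The ingredients are not new. The modular shift is the coupling behind Follow the Lazy Leader in [6], and its failure probability corresponds to the cube-overlap estimate there. The comparison of two optimal values is the basic step of the be-the-leader argument [5, 6]. Our potential is the smoothed optimum of [1], and the use of cost increments comes from [10]. Our contribution is to apply the coupling to the potential instead of to a second algorithm, which merges the stages of the earlier proof into one inequality.

In Section 2 we describe the model and the algorithm. In Section 3 we state the single-epoch inequality and the regret bounds. The appendices contain complete proofs, which rely on no outside results.

## 2 Multiple Source Scheduling

### 2.1 Epochs and Costs

We use the full feedback model of [10, Section 3.1]. Each of the $N$ sources starts every epoch with age $1$. A policy $\pi\in\Pi$ maps the vector of ages to one source. In the next time-slot that source has age $1$, and all other ages grow by $1$. The age of source $i$ in slot $j$ therefore satisfies
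$$1\le A^{(i)}(j)\le j,\qquad j=1,\dots,M.\tag{2}$$

A *profile* is a tuple $f=(f^{(1)},\dots,f^{(N)})$ of nondecreasing functions from $\{1,\dots,M\}$ to $[0,\infty)$. Equivalently, it is a list of $NM$ nonnegative *increments*
$$\Delta f^{(i)}(j)=f^{(i)}(j)-f^{(i)}(j-1),\qquad\text{where } f^{(i)}(0)=0.$$
Let $\mathcal F$ be the set of profiles, and let $\mathcal F_D$ contain those bounded by a given $D>0$. The cost of a policy and the optimal cost are
$$C_f(\pi)=\frac1{NM}\sum_{j=1}^M\sum_{i=1}^N f^{(i)}\big(A^{(i)}(j)\big),\qquad V(f)=\min_{\pi\in\Pi}C_f(\pi).$$
The minimum exists because an epoch has finitely many schedules. The cost $C_f(\pi)$ is linear in $f$, and it lies in $[0,D]$ when $f\in\mathcal F_D$.

In epoch $t$ the scheduler picks $\pi_t$ and an adversary picks $f_t\in\mathcal F_D$. The adversary may react to everything in earlier epochs, but it does not see the scheduler's fresh randomness. The scheduler pays $C_{f_t}(\pi_t)$ and then observes $f_t$. Its regret is
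$$\mathrm{Regret}_T=\sum_{t=1}^T C_{f_t}(\pi_t)-\min_{\pi\in\Pi}\sum_{t=1}^T C_{f_t}(\pi).$$

### 2.2 Whittle and Optimal Policies

The policy $\mathrm{Whittle}(f)$ serves the source with the largest index, where source $i$ at age $x$ has index
$$x f^{(i)}(x+1)-\sum_{k=1}^x f^{(i)}(k).$$
Ties are broken by a fixed rule. The decision in slot $M$ does not affect the cost, so only ages $x<M$ matter.

Let $\mathrm{Opt}(f)$ be a minimizer of $C_f$. The parameter $\alpha$ is defined by the following hypothesis of [10, Appendix C], which we need for only one choice of minimizer for each $f$.

**Assumption 1.** *For all $f,g\in\mathcal F_D$,*
$$\big|C_g(\mathrm{Whittle}(f))-C_g(\mathrm{Opt}(f))\big|\le\alpha .$$

Given any $G\in\mathcal F$, choose $c>0$ with $cG\in\mathcal F_D$ and put $\pi_G=\mathrm{Opt}(cG)$. Positive scaling changes neither the Whittle policy nor the set of minimizers. Hence
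$$C_G(\pi_G)=V(G),\qquad C_f(\mathrm{Whittle}(G))\le C_f(\pi_G)+\alpha\quad\text{for all }f\in\mathcal F_D.\tag{3}$$
This is the only performance property of the Whittle rule that we use.

### 2.3 The Algorithm

Fix $\epsilon>0$. Let $\gamma$ be the random profile whose increments are independent and uniform on $[0,1/\epsilon)$.

> **Algorithm 1: Follow the Perturbed Whittle Leader [10]**
>
> Start from $F_1^{(i)}(j)=bj$, where $b\ge0$. For $t=1,\dots,T$:
> 1. Draw a fresh copy $\gamma_t$ of $\gamma$.
> 2. Use the policy $\pi_t=\mathrm{Whittle}(F_t+\gamma_t)$.
> 3. Observe $f_t$ and set $F_{t+1}=F_t+f_t$.

The proof of (1) in [10, Appendix D.3] defines FPWL with $b=0$, while the pseudocode in [10] has $b=1$. We keep $b$ as a parameter in order to treat both.

## 3 Regret Analysis

### 3.1 A Single Epoch

Define the potential
$$\Phi(F)=\mathbb E\big[V(F+\gamma)\big],\qquad F\in\mathcal F.$$
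The next lemma bounds the expected cost of an epoch by the growth of $\Phi$, plus an error term.

**Lemma 1.** *Under Assumption 1, for all $F\in\mathcal F$ and $f\in\mathcal F_D$,*
$$\mathbb E\big[C_f(\mathrm{Whittle}(F+\gamma))\big]\le \Phi(F+f)-\Phi(F)+\alpha+\epsilon ND^2 .$$

*Proof.* See Appendix A. ∎

### 3.2 Summing Over Epochs

Lemma 1 holds for every $F$ and $f$, so it applies however the adversary has reacted to the past. Adding it over the epochs gives the main result.

**Theorem 1.** *Under Assumption 1, against every adversary, FPWL satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le \alpha T+\epsilon ND^2T+\frac{M-1}{2}\Big(b+\frac1{2\epsilon}\Big).\tag{4}$$
*In particular, for $\epsilon=\sqrt{2M/(ND^2T)}$,*
$$\mathbb E[\mathrm{Regret}_T]\le \alpha T+\frac98D\sqrt{2MNT}+\frac{b(M-1)}2 .\tag{5}$$

*Proof.* See Appendix B. ∎

Setting $b=0$ gives the theorem proved in [10], for all $N,M,D,T$, with the same assumption, the same $\epsilon$ and a smaller constant.

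Several parts of the original proof are no longer needed:

- the two look-ahead algorithms, and the induction that bounds their regret;
- the auxiliary costs $f_t+\gamma_t-\gamma_{t-1}$, which need not lie in the class covered by Assumption 1;
- the replacement of fresh perturbations by a single shared one;
- the reduction from reactive to oblivious adversaries.

The shortest other route we know replaces Whittle policies by optimal ones using (3), and then invokes [6, Theorem 1.1] and [3, Lemma 4.1]. That route still contains all four steps, inside the cited results.

### 3.3 The Initial Estimate

The improved constant leaves room to absorb the initialization $b=1$, which the proof in [10] does not treat.

**Corollary 1.** *Suppose Assumption 1 holds, $b=1$ and $\epsilon=\sqrt{2M/(ND^2T)}$. If $D\ge1/(7N)$, then (1) holds for every $T$. For smaller $D$, it holds for every $T$ outside the range*
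$$8MN<T<\frac{8M}{49ND^2}.\tag{6}$$

*Proof.* See Appendix C. ∎

In particular, costs normalized to $[0,1]$ are covered without exception. For $b=1$ inside the range (6), we prove (5) but do not claim (1). In that range the costs can be so small that the initial estimate outweighs everything the scheduler observes. Appendix D shows that (1) can then fail even if an exact optimizer replaces the Whittle rule. No argument based on (3) alone can therefore remove the restriction.

## 4 Conclusion

We have derived the regret bound for FPWL from one coupling within a single epoch. The argument covers reactive adversaries without an extra step, improves the constant, and makes the effect of initialization explicit. We have taken Assumption 1 as given. Determining the best value of $\alpha$ and handling bandit feedback are separate problems.

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. 2014. Online linear optimization via smoothing. In *Proc. COLT*. arXiv:1405.6076.

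[2] A. Ben-Tal, E. Hazan, T. Koren, and S. Mannor. 2014. Oracle-based robust optimization via online learning. arXiv:1402.6361.

[3] N. Cesa-Bianchi and G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

[4] J. Hannan. 1957. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* 3, 97–139.

[5] J. Hartline. 2026. The economics of no-regret learning algorithms. arXiv:2601.22079.

[6] A. Kalai and S. Vempala. 2005. Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71, 3, 291–307.

[7] S. Kaul, R. Yates, and M. Gruteser. 2012. Real-time status: How often should one update? In *Proc. IEEE INFOCOM*, 2731–2735.

[8] A. Rakhlin, O. Shamir, and K. Sridharan. 2012. Relax and localize: From value to algorithms. arXiv:1204.0870.

[9] V. Tripathi and E. Modiano. 2019. A Whittle index approach to minimizing functions of age of information. In *Proc. 57th Allerton Conf.*, 1160–1167.

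[10] V. Tripathi and E. Modiano. 2021. An online learning approach to optimizing time-varying costs of AoI. In *Proc. ACM MobiHoc*. arXiv:2105.13383.

## A Proof of Lemma 1

Let $\tilde\gamma$ be the profile with increments
$$\Delta\tilde\gamma=(\Delta\gamma-\Delta f)\bmod(1/\epsilon),$$
taken coordinate by coordinate. These increments are again independent and uniform on $[0,1/\epsilon)$, so $\tilde\gamma$ has the same law as $\gamma$.

Let $B$ be the event that some coordinate wraps around, meaning that $\Delta\gamma^{(i)}(j)<\Delta f^{(i)}(j)$ for some $i,j$. By the union bound,
$$\mathbb P(B)\le\epsilon\sum_{i,j}\Delta f^{(i)}(j)=\epsilon\sum_i f^{(i)}(M)\le\epsilon ND.$$

Write $G=F+\gamma$. We claim that, for every outcome,
$$C_f(\mathrm{Whittle}(G))\le V(F+f+\tilde\gamma)-V(F+\tilde\gamma)+\alpha+D\,\mathbf 1_B.\tag{7}$$
On $B$, the left side is at most $D$, and the difference of optimal costs is nonnegative because $C_f\ge0$. Outside $B$ we have $G=F+f+\tilde\gamma$, so (3) gives
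$$V(F+f+\tilde\gamma)=C_{F+\tilde\gamma}(\pi_G)+C_f(\pi_G)\ge V(F+\tilde\gamma)+C_f(\mathrm{Whittle}(G))-\alpha.$$
This proves (7). Taking expectations in (7) proves the lemma. ∎

## B Proof of Theorem 1

The perturbation $\gamma_t$ is independent of $(F_t,f_t)$. Apply Lemma 1 conditionally on this pair, take expectations, and sum over $t$. Since $F_t+f_t=F_{t+1}$, the sum telescopes:
$$\mathbb E\Big[\sum_{t=1}^T C_{f_t}(\pi_t)\Big]\le\mathbb E[\Phi(F_{T+1})]-\Phi(F_1)+\alpha T+\epsilon ND^2T.\tag{8}$$

Put $\kappa=b+1/(2\epsilon)$, so that $F_1^{(i)}(j)+\gamma^{(i)}(j)$ has mean $\kappa j$. Every age is at least $1$ and profiles are nondecreasing, so $\Phi(F_1)\ge\kappa$.

By (2), the average age under any policy is at most $(M+1)/2$. Thus, for every realization of $f_1,\dots,f_T$ and every $\pi\in\Pi$,
$$\Phi(F_{T+1})\le\mathbb E_\gamma\big[C_{F_{T+1}+\gamma}(\pi)\big]\le\sum_{t=1}^T C_{f_t}(\pi)+\kappa\,\frac{M+1}2 .$$
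Minimizing over $\pi$ and substituting both estimates into (8) gives (4).

For $\epsilon=\sqrt{2M/(ND^2T)}$, we have $\epsilon ND^2T=D\sqrt{2MNT}$ and $M/(4\epsilon)=\frac18D\sqrt{2MNT}$. This gives (5). ∎

## C Proof of Corollary 1

Write $R=D\sqrt{2MNT}$. If $T\le8MN$, then $\mathrm{Regret}_T\le DT\le2R$. If $T\ge8M/(49ND^2)$, then $R\ge4M/7$. In that case $(M-1)/2\le\frac78R$, and (5) implies (1). Finally, the range (6) is empty when $D\ge1/(7N)$. ∎

## D An Example With Small Costs

Replace the Whittle rule in Algorithm 1 by an exact minimizer, so that (3) holds with $\alpha=0$. Take $N=2$, $M=3$, $b=1$, $T>1728$ and $D=1/(2T)$. The prescribed $\epsilon$ satisfies $1/\epsilon=D\sqrt{T/3}<1/2$. In every epoch, let $f_t^{(1)}=(0,D,D)$ and $f_t^{(2)}=0$.

For $G=F_t+\gamma_t$, we have
$$G^{(1)}(2)-G^{(1)}(1)\le1+TD+1/\epsilon<2\le G^{(2)}(3)-G^{(2)}(1).$$
So, under $G$, serving sources $(1,2)$ in the first two slots is strictly cheaper than serving $(1,1)$. The algorithm therefore never serves $(1,1)$.

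Under $f_t$, the schedule $(1,1)$ costs $0$, and every other choice for the first two slots costs at least $D/6$. The regret is thus at least $DT/6$. Since $T>1728$, this exceeds $2D\sqrt{12T}$, which is the right side of (1). ∎
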